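\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Exponential Generalization Bound for Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual information has become a standard tool for studying generalization. In their model of a network with $L$ contraction layers trained on $n$ examples, Zhang, Liu and Tao obtained the bound
\[
\E[R(W)-R_S(W)]\le \exp\left(-\frac L2\log\frac1\eta\right)\sqrt{\frac{2\sigma^2}{n}I(S;W)}~.
\]
We ask two questions: (1) how little is needed to prove it; and (2) what does it rest on? For the first, we give a self-contained proof with the same constant under the same hypotheses. It applies Jensen's inequality twice and chooses one parameter in proportion to the information that survives the layers. It needs no ghost sample, no reduction to single examples, no superadditivity of mutual information and no Cauchy--Schwarz step. For the second, the model stipulates that the training features keep their population law when the hidden weights are given. We show that this stipulation cannot be dropped, and that without it the same proof gives the bound with one additional term.
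\end{abstract}

\section{Introduction}

Let $S=(Z_1,\ldots,Z_n)$ consist of independent examples with law $D$, and let a learning algorithm draw a hypothesis $W$ from a kernel $P_{W|S}$. For a loss $\ell\ge0$, the expected and empirical risks are
\[
R(W)=\int \ell(W,z)\,D(dz)~,\qquad R_S(W)=\frac1n\sum_{i=1}^n\ell(W,Z_i)~.
\]
The quantity to be bounded, which we assume to be defined, is the expected generalization error
\[
G=\E[R(W)-R_S(W)]~.
\]
Following Russo and Zou \cite{RZ}, Xu and Raginsky \cite{XR} proved that $|G|\le\sqrt{2\sigma^2I(S;W)/n}$ if the loss of every fixed hypothesis is $\sigma$-sub-Gaussian. The main theorem of Zhang, Liu and Tao \cite[Theorem 2]{ZLT} gains a factor $\eta^{L/2}$ for a deep neural network (DNN) with $L$ hidden layers, where $\eta$ measures the fraction of information that a layer retains.

Two features of that theorem account for the length of its proof. First, the loss is sub-Gaussian only when the classifier and the example are drawn together, so $R_S$ need not concentrate at rate $\sigma/\sqrt n$. The remedy in \cite{ZLT}, and in the cleaner form given by Bu, Zou and Veeravalli \cite{BZV}, is to treat one example at a time and then reassemble the sample by an information inequality. Second, the retained fraction is random, and it has to be separated from the mutual information afterwards.

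We avoid both detours. We keep the sample whole and take a logarithm \emph{before} averaging over the classifier, so that an $n$-th power becomes a factor $n$. This device is Tong Zhang's \cite{TZ}. Banerjee and Mont\'ufar \cite{BM} used it to recover the bound of \cite{XR} under the assumption on every fixed hypothesis. Our observations are that concavity of the logarithm turns it into exactly what the assumption of \cite{ZLT} controls, and that a suitable choice of the free parameter makes the bound linear in the retained fraction, so that it can simply be averaged. No result of these papers is used in the proof.

Section \ref{model} describes the model and Section \ref{loss} the information loss factors. Section \ref{bound} states the main theorem, and Section \ref{trained} treats hidden layers that are fitted to the sample. Section \ref{discuss} compares the proofs and examines the hypotheses. The proofs are in Section \ref{proofs}, and Section \ref{conclusions} concludes. For the main theorem alone, read Sections \ref{model}--\ref{bound} and \ref{pmain}.

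\section{The Feature Mapping of DNNs}\label{model}

All spaces are standard Borel, all maps are measurable, and logarithms are natural. Write $W=(U,h)$, where $U=(w_1,\ldots,w_L)$ collects the hidden weights and $h$ is the classifier at the output. Let $T_0=S$, and let $T_k=(Z_{k,1},\ldots,Z_{k,n})$ be the sample after $k$ layers, with the labels carried along. A subscript $u$, as in $\E_u$ and $I_u$, refers to the conditional law given $U=u$. Statements about $u$ are meant for almost every $u$.

Let $D_L$, which depends on $u$, be the law of a fresh example after all $L$ layers. The loss sees an example only through its last feature, so given $U=u$ we may write
\[
R(W)=\int\ell(h,z)\,D_L(dz)~,\qquad R_S(W)=\frac1n\sum_{i=1}^n\ell(h,Z_{L,i})~.
\]
The model of \cite[Section 2]{ZLT} stipulates that, once the weights are given, the features at each layer are independent draws from their population law. The proof there uses this at the last layer, and so does ours:
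\begin{equation}\label{A}
T_L\sim D_L^n\quad\text{given } U=u~.\tag{A}
\end{equation}
This holds, for instance, if the hidden weights are independent of $S$. It is a real restriction, as Section \ref{hyp} shows.

\section{Information Loss in DNNs}\label{loss}

If $I(S;W)=\infty$, we read our bounds as $+\infty$. Assume from now on that $I(S;W)<\infty$. The chain rule gives
\begin{equation}\label{chain}
\int I_u(S;h)\,P_U(du)=I(S;W)-I(S;U)\le I(S;W)~,
\end{equation}
so $I_u(S;h)$ is finite.

\begin{definition}[Information Loss Factors]\label{factors}
Functions $\eta_k(u)\in[0,1]$ are information loss factors if
\begin{equation}\label{contract}
I_u(T_k;h)\le\eta_k(u)\,I_u(T_{k-1};h)~,\qquad k=1,\ldots,L~.
\end{equation}
Layer $k$ is a contraction layer if its factor can be taken smaller than $1$.
\end{definition}

These are the factors of \cite{ZLT}. Their existence is not an assumption. Given $u$, the sample $T_k$ is a function of $T_{k-1}$, so the ratio $I_u(T_k;h)/I_u(T_{k-1};h)$, with $0/0=0$, lies in $[0,1]$ and is the least possible choice. Our bound holds for every choice.

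\section{Exponential Bound on the Generalization Error}\label{bound}

As in the proof in \cite{ZLT}, the loss is required to be $\sigma$-sub-Gaussian, $\sigma>0$, when the hidden weights are given and the classifier and the example are drawn independently. That is, $m=m(u)=\E_uR(W)$ is finite and
\begin{equation}\label{B}
\E_u\int e^{\lambda(m-\ell(h,z))}\,D_L(dz)\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R~.\tag{B}
\end{equation}

\begin{theorem}[proved in \ref{pmain}]\label{main}
Assume \eqref{A} and \eqref{B}. Let $\eta_1,\ldots,\eta_L$ be information loss factors, and put $\eta=\big(\E\prod_{k=1}^L\eta_k(U)\big)^{1/L}$. Then
\begin{equation}\label{goal}
\big|\E[R(W)-R_S(W)]\big|\le\eta^{L/2}\sqrt{\frac{2\sigma^2}{n}I(S;W)}~.
\end{equation}
\end{theorem}

For contraction layers we take $\eta_k<1$. The product is then below $1$ almost surely, and hence $\eta<1$. Since $\eta^{L/2}=\exp(-\frac L2\log\frac1\eta)$, this is Theorem 2 of \cite{ZLT}, in the two-sided form that is used there to deduce stability.

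\section{Hidden Layers Fitted to the Sample}\label{trained}

Training the hidden weights on $S$ will in general destroy \eqref{A}. The argument then gives one more term, which vanishes exactly when \eqref{A} holds.

\begin{theorem}[proved in \ref{pgeneral}]\label{general}
Assume only \eqref{B}. Let $\eta$ be as in Theorem \ref{main}, and let $\Delta=\E\,\KL(P_{T_L|U}\|D_L^n)$. Then $\Delta\le I(S;U)$ and
\[
|G|\le\eta^{L/2}\sqrt{\frac{2\sigma^2}{n}I(S;W)}+\sqrt{\frac{2\sigma^2}{n}\Delta}~.
\]
\end{theorem}

A divergence between training and test features already appears, for single examples, in the layerwise bounds of He and Goldfeld \cite[Theorem 1]{HG}.

One might also read \eqref{goal} as asserting only that \emph{some} constant $\eta<1$ works. For $n\ge2$ this weaker assertion needs neither \eqref{A} nor contraction, so it carries no information about depth.

\begin{theorem}[proved in \ref{pstrict}]\label{strict}
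Assume only \eqref{B}, and let $n\ge2$. Then \eqref{goal} holds with some number $\eta\in(0,1)$ depending on the learning problem and the algorithm.
\end{theorem}

\section{Discussions}\label{discuss}

The examples in this section use the Kearns--Saul inequality (see \cite{BK} for a proof): a Bernoulli variable with mean $p\in(0,1)$, $p\ne\frac12$, is $\sigma$-sub-Gaussian with
\begin{equation}\label{KS}
\sigma^2=\frac{1-2p}{2\log((1-p)/p)}~.
\end{equation}
Nothing in Section \ref{proofs} depends on this section.

\subsection{The Relationship to Earlier Proofs}

The shortest earlier route to Theorem \ref{main} that we know follows \cite{ZLT}, with its conditional estimate taken from \cite[Propositions 1(2) and 2]{BZV}. Besides \eqref{chain} and \eqref{contract}, it has five steps:
\begin{enumerate}
\item[(i)] split the error into $n$ single-example errors, using independent copies;
\item[(ii)] bound each by the Donsker--Varadhan formula and optimize;
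\item[(iii)] combine the $n$ square roots by concavity;
\item[(iv)] prove $\sum_iI_u(Z_{L,i};h)\le I_u(T_L;h)$ from independence and an $n$-term chain rule;
\item[(v)] separate $\prod_k\eta_k$ from $I_u(S;h)$ by the Cauchy--Schwarz inequality.
\end{enumerate}
Our proof keeps one change of measure, the elementary half of (ii), and carries it out in a line. Steps (i), (iii) and (iv) are replaced by $\E\log M\le\log\E M$. Step (v) disappears because the only optimization comes after the average over the weights.

The short proofs in \cite{XR,BM} do not give the theorem, because \eqref{B} does not imply their assumption on every fixed hypothesis. For example, let $h$ be Bernoulli with small mean, let $z$ be a fair bit, and let $\ell(h,z)=hz$. By \eqref{KS}, condition \eqref{B} holds with $\sigma$ as small as we like, while the hypothesis $h=1$ requires $\sigma\ge\frac12$. Our proof does cover their assumption: replace $m$ by $R(W)$ in \eqref{MV} below.

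\subsection{The Role of the Hypotheses}\label{hyp}

In \cite{ZLT}, relation \eqref{A} is presented as a property of networks in general, and $\eta_k<1$ is inferred from rank deficiency of $w_k$. Neither is automatic. Both examples below have a single ReLU layer.

\begin{example}[Condition \eqref{A} cannot be dropped]
Let the input be $x=(B,1-B,C)$ for independent fair bits $B,C$, and let the label be $0$. The algorithm chooses $w_1=(1,0,0)$ if $B_1=0$ and $w_1=(0,1,0)$ otherwise, and it sets $h=1+C_1$. The prediction is $h$ times the feature $B\oplus B_1$. The absolute loss lies in $[0,2]$, so \eqref{B} holds with $\sigma=1$ by Hoeffding's lemma.

Here $I_u(S;h)=\log2$ and $I_u(T_1;h)=0$, so every $\eta\in[0,1)$ is an information loss factor. Also $I(S;W)=\log4$. The first training feature is always $0$, while the other training features and the test feature are fair bits. Hence $G=\frac32\cdot\frac1{2n}>0$, and \eqref{goal} fails for small $\eta$.
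\end{example}

\begin{example}[Rank deficiency does not give contraction]
Let $x=(Y,C)$, where the label $Y$ is uniform on $\{1,2,3\}$ and $C$ is an independent fair bit. Fix $w_1=(1,0)$, so that \eqref{A} holds and the layer is not invertible. Use the zero-one loss and a constant prediction $h$, equal to $Y_1$ with probability $\frac23$ and to each other label with probability $\frac16$. Then $I(T_1;h)=I(S;h)=\frac13\log2$, which forces $\eta_1=1$.

By \eqref{KS}, condition \eqref{B} holds with $\sigma^2=1/(6\log2)$. For $n=1$ we get $G=\frac13=\sqrt{2\sigma^2I(S;W)}$. So no $\eta<1$ works, and Theorem \ref{strict} needs $n\ge2$.
\end{example}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}\label{pmain}

Fix $u$, and write $g=m-\E_uR_S(W)$ and $\theta=\prod_k\eta_k(u)$. Their averages over $u$ are $G$ and $\eta^L$. By \eqref{contract}, $I_u(T_L;h)\le\theta I_u(S;h)<\infty$. So by \eqref{A}, the law of $T_L$ given $h$ has a density $r(\cdot|h)$ with respect to $D_L^n$, and $\E_u\log r(T_L|h)=I_u(T_L;h)$. For $\lambda\in\mathbb R$, put
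\begin{equation}\label{MV}
M(h)=\int e^{\lambda(m-\ell(h,z))}\,D_L(dz)~,\qquad V=\frac{e^{n\lambda(m-R_S(W))}}{r(T_L|h)}~.
\end{equation}
When we integrate $V$ given $h$, the density cancels and a product remains:
\begin{equation}\label{product}
\E_u[V\,|\,h]=\int_{\{r(\cdot|h)>0\}}\prod_{i=1}^ne^{\lambda(m-\ell(h,z_i))}\,dD_L^n\le M(h)^n~.
\end{equation}
Apply Jensen's inequality given $h$, then again over $h$, and then use \eqref{B}:\footnote{All expectations exist. Indeed, $\log r$ is integrable, $0<M<\infty$ almost surely, and $\log M\le M$ and $\log V\le V/M^n+nM$ are bounded above by integrable variables. Taking $\lambda<0$ shows that $g$ is finite.}
\begin{equation}\label{key}
n\lambda g-\E_u\log r=\E_u\log V\le n\,\E_u\log M\le n\log\E_uM\le\frac{n\lambda^2\sigma^2}{2}~.
\end{equation}
For constants $t,s>0$, choose $\lambda=\pm(t\theta+s)$ with the sign of $g$. (The role of $s$ is to allow $\theta=0$.) Divide by $n|\lambda|$, and use $\E_u\log r\le\theta I_u(S;h)$ and $\theta/|\lambda|\le1/t$, to get
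\begin{equation}\label{linear}
|g|\le\frac{I_u(S;h)}{nt}+\frac{\sigma^2}{2}(t\theta+s)~.
\end{equation}
Average over $u$, use \eqref{chain}, and let $s\to0$:
\[
|G|\le\frac{I(S;W)}{nt}+\frac{t\sigma^2\eta^L}{2}~.
\]
The infimum of the right side over $t>0$ is the right side of \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{general}}\label{pgeneral}

Let $\delta(u)=\KL(P_{T_L|U=u}\|D_L^n)$. The two measures are the images of $P_{S|U=u}$ and $D^n$ under the same map, so $\delta(u)\le\KL(P_{S|U=u}\|D^n)$. Averaging gives $\Delta\le I(S;U)<\infty$.

The density $r$ of Section \ref{pmain} therefore still exists. It is the product of $dP_{T_L|u,h}/dP_{T_L|u}$ and $dP_{T_L|u}/dD_L^n$, so now
\[
\E_u\log r=I_u(T_L;h)+\delta(u)~.
\]
Lines \eqref{MV}--\eqref{key} are unchanged. Since $|\lambda|\ge s$, inequality \eqref{linear} holds with $\delta(u)/(ns)$ added on the right. Averaging over $u$ gives
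\[
|G|\le\left(\frac{I(S;W)}{nt}+\frac{t\sigma^2\eta^L}{2}\right)+\left(\frac{\Delta}{ns}+\frac{s\sigma^2}{2}\right)~,
\]
and we take the infimum over $t$ and $s$. \qed

\subsection{Proof of Theorem \ref{strict}}\label{pstrict}

Write $I=I(S;W)$. By Theorem \ref{general}, $G$ is finite, and $G=0$ if $I=0$. For $I>0$ it suffices to show that $|G|<\sqrt{2\sigma^2I/n}$. Suppose not, and take $\lambda=\pm\sqrt{2I/(n\sigma^2)}$ with the sign of $G$. Then
\begin{equation}\label{reverse}
n\lambda G-I\ge I=\frac{n\lambda^2\sigma^2}{2}~.
\end{equation}
We repeat \eqref{MV}--\eqref{key} at the input layer. Let $r(\cdot|W)$ be the density of $P_{S|W}$ with respect to $D^n$, and put
\[
M(W)=\int e^{\lambda(m(U)-\ell(W,z))}\,D(dz)~,\qquad V=\frac{e^{n\lambda(m(U)-R_S(W))}}{r(S|W)}~.
\]
As before, $\E[V|W]\le M(W)^n$, and \eqref{B} gives $\E M(W)\le e^{\lambda^2\sigma^2/2}$. Thus
\[
n\lambda G-I=\E\log V\le\E\log\E[V|W]\le n\,\E\log M(W)\le\frac{n\lambda^2\sigma^2}{2}~.
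\]
By \eqref{reverse}, equality holds throughout. The logarithm is strictly concave and strictly increasing, so $V=\E[V|W]=M(W)^n$ almost surely. In other words,
\[
r(S|W)=\prod_{i=1}^nq_W(Z_i)~,\qquad\text{where } q_W(z)=\frac{e^{\lambda(m(U)-\ell(W,z))}}{M(W)}~.
\]
For almost every $W$, both sides are probability densities with respect to $D^n$. They agree almost everywhere on $\{r>0\}$, and hence almost everywhere. So given $W$, the examples are independent with a common law $Q_W$.

For every measurable set $F$ we now have $\E\,Q_W(F)=D(F)$ and, since $n\ge2$,
\[
\E\big[Q_W(F)^2\big]=P(Z_1\in F,\,Z_2\in F)=D(F)^2~.
\]
Thus $Q_W(F)$ has variance zero. Letting $F$ range over a countable generating algebra gives $Q_W=D$ almost surely. Then $S$ is independent of $W$, which contradicts $I>0$. \qed

\section{Conclusions}\label{conclusions}

The exponential bound of Zhang, Liu and Tao follows from the single chain \eqref{key} and a choice of $\lambda$. The proof also shows what each hypothesis does. (1) Sub-Gaussianity is needed only on average over the classifier, and enters at the last step of \eqref{key}. (2) Depth enters only through the product of the information loss factors, and rank deficiency alone does not make this product smaller than $1$. (3) Condition \eqref{A} serves only to identify $\E_u\log r$ with a mutual information. Without it the stated bound can fail, and adding $\sqrt{2\sigma^2\Delta/n}$ restores it.

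\begin{thebibliography}{9}

\bibitem{BM} P.~K. Banerjee and G.~Mont\'ufar (2021). Information complexity and generalization bounds. arXiv:2105.01747.

\bibitem{BK} D.~Berend and A.~Kontorovich (2013). On the concentration of the missing mass. \emph{Electronic Communications in Probability}, 18(3):1--7.

\bibitem{BZV} Y.~Bu, S.~Zou and V.~V. Veeravalli (2019). Tightening mutual information based bounds on generalization error. arXiv:1901.04609.

\bibitem{HG} H.~He and Z.~Goldfeld (2024). Information-theoretic generalization bounds for deep neural networks. arXiv:2404.03176.

\bibitem{RZ} D.~Russo and J.~Zou (2015). How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219.

\bibitem{XR} A.~Xu and M.~Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{Advances in Neural Information Processing Systems}, 30:2524--2533.

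\bibitem{ZLT} J.~Zhang, T.~Liu and D.~Tao (2018). An information-theoretic view for deep learning. arXiv:1804.09060.

\bibitem{TZ} T.~Zhang (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52(4):1307--1321.

\end{thebibliography}

\end{document}
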